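# A short proof of the existence criterion for maximum likelihood estimators in discrete exponential families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bogdan, Bosy and Skalski proved that the maximum likelihood estimator in a discrete exponential family exists exactly when the sample is a set of uniqueness for the non-negative exponents. We prove this using one convergent subsequence and one linear extension map, with no convex analysis and no estimate of the likelihood at infinity. When the estimator does not exist, the same construction identifies the density at which the supremum is attained.

**Key words:** maximum likelihood, discrete exponential family, set of uniqueness.

**Mathematics Subject Classification:** 62F10, 62H12.

## 1 Introduction and preliminaries

In an exponential family on a finite set the likelihood is bounded, yet it need not have a maximum. Bogdan, Bosy and Skalski [5, Theorem 2.2] showed that the maximum likelihood estimator (MLE) exists if and only if no non-zero, non-negative function in the space of exponents vanishes on the sample. Their formulation follows Bogdan and Bogdan [4]. Equivalent conditions were given by Haberman [10] for log-linear models, by Barndorff-Nielsen [2, Theorem 9.13] in terms of the convex support, and by Geyer [9, Theorem 4] in terms of directions of recession. Necessity of the condition is easy. The purpose of this note is to simplify the proof of sufficiency.

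The usual direct proofs go through coercivity. One first removes the directions in which the likelihood is constant. One then shows that it decays uniformly in the remaining directions, and finally maximizes it on a compact set. In [5] the decay comes from an estimate involving an oscillation functional $\lambda_U$ and from a separate comparison lemma, itself proved by compactness. Bayly, Khanna and Lindsey [3, Lemmas 2.4–2.6] use compactness of the unit sphere of parameters. So do Sablica, Hornik and Rusch for categorical response models, in [14, Lemma 2 and Theorem 1] and, most briefly, in [15, Proposition 3]. Dymetman [6, Proposition 19] starts instead from a ball inside the convex support.

Another approach is to maximize over the closure of the family, see Barndorff-Nielsen [2], Aickin [1], and Eck and Geyer [7]. A maximizer then exists automatically. The difficulty is to show that its support is *facial*, that is, the zero set of a non-negative exponent. Geiger, Meek and Sturmfels [8] obtain this from Farkas' lemma, and Rauh, Kahle and Ay [12, Lemma 7] from the geometry of faces of polytopes. The treatments closest to ours are those of Malagò and Pistone [11] and of Wang, Rauh and Massam [16, Appendix], who study the logarithms of a convergent sequence of densities.

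We also start from the closure, and we replace the convex geometry by a subtraction. We restrict the log-densities to the support of their limit, extend them back by a fixed linear map, and subtract the original log-densities. The difference is eventually a non-negative exponent that vanishes exactly on the support. This step is the contribution of the note. We have not seen it in the literature, although a device so elementary may have been noticed before. The statements below are known, and the arguments for necessity and for uniqueness are the standard ones.

Section 2 contains the proof of the criterion, and Section 2.1 treats the case when MLE does not exist. Uniqueness of MLE and the translation to Barndorff-Nielsen's criterion are in Appendix A. Neither is used in the proof of the criterion.

### 1.1 Discrete exponential family

Let $\mathcal X$ be a non-empty finite set with a weight $\mu:\mathcal X\to(0,\infty)$. A *density* is a function $p\ge 0$ on $\mathcal X$ with $\sum_{\mathcal X}p\mu=1$. Every density satisfies $0\le p\le 1/\mu$. A linear space $\mathcal B\subset\mathbf R^{\mathcal X}$ of *exponents* defines the exponential family

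$$
e(\mathcal B)=\{e(\phi):\phi\in\mathcal B\},\qquad e(\phi)=\frac{e^{\phi}}{\sum_{\mathcal X}e^{\phi}\mu}.
$$

Adding constants to the exponents does not change the family, so we assume, as in [5], that $\mathcal B$ contains the constants. Then

$$
e(\mathcal B)=\{p:\ p\text{ is a strictly positive density and }\log p\in\mathcal B\}. \tag{1.1}
$$

We fix a sample $x_1,\dots,x_n\in\mathcal X$, where $n\ge1$, and write

$$
U=\{x_1,\dots,x_n\},\qquad L(p)=\prod_{i=1}^n p(x_i),\qquad L^*=\sup_{p\in e(\mathcal B)}L(p).
$$

Note that $0<L^*<\infty$. An *MLE* is a density $p\in e(\mathcal B)$ with $L(p)=L^*$. The following classical fact is proved in Appendix A.1.

**Lemma 1.1.** There is at most one MLE.

For non-empty $S\subset\mathcal X$, let $\mathcal B|_S$ be the space of restrictions to $S$ of the functions in $\mathcal B$. Choose a basis of $\mathcal B|_S$ and extend each of its elements to a function in $\mathcal B$. This defines a linear *extension map*

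$$
E_S:\mathcal B|_S\to\mathcal B,\qquad E_Sh=h\ \text{ on }S. \tag{1.2}
$$

Since the dimensions are finite, $\mathcal B|_S$ is closed in $\mathbf R^S$ and $E_S$ is continuous.

## 2 Main results

Let $\mathcal B_+=\{f\in\mathcal B:f\ge0\}$. Following [5], we call $U$ a *set of uniqueness* for $\mathcal B_+$ if every $f\in\mathcal B_+$ that vanishes on $U$ vanishes on all of $\mathcal X$.

**Theorem 2.1** ([5, Theorem 2.2]). The family $e(\mathcal B)$ contains an MLE for $x_1,\dots,x_n$ if and only if $U$ is a set of uniqueness for $\mathcal B_+$.

*Proof.* Take $p_k\in e(\mathcal B)$ with $L(p_k)\to L^*$. The densities are uniformly bounded, so we may assume that $p_k$ converges to a density $p$. Then $L(p)=L^*>0$, hence $S=\{p>0\}$ contains $U$. The functions $\log p_k$ converge on $S$, so their extensions $g_k=E_S(\log p_k|_S)$ converge on $\mathcal X$ to some $g\in\mathcal B$. Thus

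$$
g_k-\log p_k=0\ \text{ on }S,\qquad g_k-\log p_k\to+\infty\ \text{ on }\mathcal X\setminus S. \tag{2.1}
$$

Since $\mathcal X$ is finite, for all large $k$ the function $g_k-\log p_k$ belongs to $\mathcal B_+$ and vanishes on $U$. If $U$ is a set of uniqueness for $\mathcal B_+$, this function is zero. Then $p=\lim e^{g_k}=e^g$ belongs to $e(\mathcal B)$, and $p$ is an MLE.

Conversely, let $f\in\mathcal B_+$ vanish on $U$ and let $q\in e(\mathcal B)$. Put $z=\sum_{\mathcal X}qe^{-f}\mu$. The density $qe^{-f}/z$ belongs to $e(\mathcal B)$ and has likelihood $L(q)/z^n$, so

$$
L(q)\le L^*\Big(\sum_{\mathcal X}qe^{-f}\mu\Big)^n. \tag{2.2}
$$

If $f\ne0$, the sum is less than $1$, so no $q\in e(\mathcal B)$ is an MLE. ∎

**Remark 2.2.** The proof uses compactness once. It needs no minimal parametrization, no rescaling of the exponents to find a limiting direction, and no separation theorem. The sufficiency part uses only that $L$ is continuous, that $L^*>0$, and that $L(p)>0$ forces $p>0$ on $U$.

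**Example 2.3.** Let $\mathcal X=\{-1,0,1\}$, $\mu\equiv1$ and $n=1$, and let $\mathcal B$ consist of the functions $a+bx$.

If $x_1=1$, then $p_k=e(kx)$ is a maximizing sequence and $S=\{1\}$. Extending by constants, we get $g_k-\log p_k=k(1-x)$. This function shows that $\{1\}$ is not a set of uniqueness for $\mathcal B_+$.

If $x_1=0$, then $p_k=e(x/k)$ converges to the MLE $p\equiv1/3$, and $S=\mathcal X$. Had we extended by constants from $U=\{0\}$, the difference would have been $-x/k$, which changes sign. This is why the proof extends from $S$ and not from $U$.

### 2.1 Non-existence of MLE

We obtained (2.1) and (2.2) without any assumption on the sample. Together they also give the second general theorem of Bogdan, Bosy and Skalski [5, Theorem 2.6]. Let

$$
F=\{x\in\mathcal X:\ f(x)=0\text{ for every }f\in\mathcal B_+\text{ that vanishes on }U\}.
$$

Then $U\subset F$. We consider the family $e(\mathcal B|_F)$ on $F$, with the weight $\mu|_F$.

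**Theorem 2.4.** The family $e(\mathcal B|_F)$ has a unique MLE $\widetilde p$, and $L(\widetilde p)=L^*$. Every sequence $p_k\in e(\mathcal B)$ with $L(p_k)\to L^*$ converges to $\widetilde p$ on $F$ and to $0$ on $\mathcal X\setminus F$.

*Proof.* Pass to any convergent subsequence, and define $p$, $S$, $g_k$ and $g$ as in the proof of Theorem 2.1. By (2.1), for a fixed large $k$ the function $\delta=g_k-\log p_k$ belongs to $\mathcal B_+$, and its zero set is exactly $S\supset U$. Hence $F\subset S$.

If $f\in\mathcal B_+$ vanishes on $U$, then taking $q=p_k$ in (2.2) and letting $k\to\infty$ gives $\sum_{\mathcal X}pe^{-f}\mu\ge1$. This forces $f=0$ on $S$. Therefore $S=F$.

Since $p=e^g$ on $S$, the density $\widetilde p=p|_F$ belongs to $e(\mathcal B|_F)$, and $L(\widetilde p)=L^*$. For every $\phi\in\mathcal B$,

$$
L\big(e(\phi|_F)\big)=\lim_{t\to\infty}L\big(e(\phi-t\delta)\big)\le L^*.
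$$

So $\widetilde p$ is an MLE for $e(\mathcal B|_F)$, and it is unique by Lemma 1.1 applied on $F$. Thus all convergent subsequences of the original bounded sequence have the same limit, and the whole sequence converges. ∎

## A Appendix

### A.1 Proof of Lemma 1.1

Suppose that $p$ and $q$ are distinct MLEs. Then

$$
z=\sum_{\mathcal X}\sqrt{pq}\,\mu<\sum_{\mathcal X}\frac{p+q}{2}\,\mu=1.
$$

By (1.1), $\sqrt{pq}/z\in e(\mathcal B)$. Its likelihood is $L^*/z^n>L^*$, a contradiction. ∎

### A.2 The criterion of Barndorff-Nielsen

Let $\mathcal B$ be spanned by the constants and the coordinates of a map $T:\mathcal X\to\mathbf R^d$. Let $C$ be the convex hull of $T(\mathcal X)$, and let $\bar T=\frac1n\sum_{i=1}^nT(x_i)$. We recall that a point $t\in C$ is in the relative interior of $C$ if and only if every affine function that is non-negative on $C$ and zero at $t$ vanishes on $C$; see Rockafellar [13, Section 11].

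**Corollary A.1.** An MLE exists if and only if $\bar T$ lies in the relative interior of $C$.

*Proof.* The elements of $\mathcal B_+$ are the functions $f=a\circ T$ with $a$ affine and non-negative on $C$. Since $a(\bar T)=\frac1n\sum_i f(x_i)$, such an $f$ vanishes on $U$ exactly when $a(\bar T)=0$. It vanishes on $\mathcal X$ exactly when $a$ vanishes on $C$. Now apply Theorem 2.1. ∎

## References

Where an arXiv number is given, the numbering of results refers to the arXiv version.

[1] M. Aickin. Existence of MLEs for discrete linear exponential models. *Ann. Inst. Statist. Math.* 31 (1979), 103–113.

[2] O. Barndorff-Nielsen. *Information and Exponential Families in Statistical Theory.* Wiley, 1978.

[3] H. Bayly, A. Khanna and K. Lindsey. Existence of maximum likelihood estimates in exponential random graph models. arXiv:2204.04757, 2022.

[4] K. Bogdan and M. Bogdan. On existence of maximum likelihood estimators in exponential families. *Statistics* 34 (2000), 137–149.

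[5] K. Bogdan, M. Bosy and T. Skalski. Maximum likelihood estimation for discrete exponential families and random graphs. *ALEA Lat. Am. J. Probab. Math. Stat.* 19 (2022), 1045–1070. arXiv:1911.13143.

[6] M. Dymetman. Exponential families from a single KL identity. arXiv:2604.28036, 2026.

[7] D. J. Eck and C. J. Geyer. Computationally efficient likelihood inference in exponential families when the maximum likelihood estimator does not exist. arXiv:1803.11240, 2018.

[8] D. Geiger, C. Meek and B. Sturmfels. On the toric algebra of graphical models. *Ann. Statist.* 34 (2006), 1463–1492.

[9] C. J. Geyer. Likelihood inference in exponential families and directions of recession. *Electron. J. Stat.* 3 (2009), 259–289. arXiv:0901.0455.

[10] S. J. Haberman. Log-linear models for frequency data: sufficient statistics and likelihood equations. *Ann. Statist.* 1 (1973), 617–632.

[11] L. Malagò and G. Pistone. A note on the border of an exponential family. arXiv:1012.0637, 2010.

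[12] J. Rauh, T. Kahle and N. Ay. Support sets in exponential families and oriented matroid theory. arXiv:0906.5462, 2009.

[13] R. T. Rockafellar. *Convex Analysis.* Princeton University Press, 1970.

[14] L. Sablica, K. Hornik and T. Rusch. The geometry of existence and uniqueness of maximum likelihood estimation in categorical response models. arXiv:2610.08100, 2026.

[15] L. Sablica, K. Hornik and T. Rusch. Tail variation and separation in reference-ratio categorical regression. arXiv:2611.37425, 2026.

[16] N. Wang, J. Rauh and H. Massam. Approximating faces of marginal polytopes in discrete hierarchical models. *Ann. Statist.* 47 (2019). arXiv:1603.04843.
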